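# Monotone, Potential, Supermodular or Hard: Nondegenerate Polynomial Mean-Field Games without Synchrony

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field reinforcement learning has recently been extended to agents that act at different times. We ask which reward couplings keep equilibria computable and unique under *every* decision protocol. We study finite-horizon games in which an idle agent keeps its last action. The reward is a fixed function $F$ of the population distribution plus an arbitrary time-dependent base reward. We assume that $F$ is *nondegenerate*, meaning that its Jacobian on the simplex is invertible at some point.

We classify all such polynomial $F$ with rational coefficients, for any number of actions. If $F$ is monotone, potential or supermodular, an $\epsilon$-equilibrium can be found in time polynomial in the game size, the reward range and $1/\epsilon$. Otherwise the problem is PPAD-complete at inverse-polynomial accuracy, even when all agents share one reward function and groups of agents revise one at a time on a fixed schedule. Under synchronous play or uniformly sampled batches, every such $F$ is tractable. We also prove that, for nondegenerate $F$, softmax equilibria are unique for all protocols, base rewards and temperatures exactly when $F$ is monotone.

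## 1 Introduction

Mean-field reinforcement learning (MF-RL) replaces the other agents by a population statistic (Yang et al., 2018). Its standard models let every agent revise at every step. Yang (2026) dropped this requirement in the Temporal Mean Field (TMF) framework and proposed sufficient conditions for uniqueness and convergence that do not depend on the decision protocol. This raises the question of which rewards admit such guarantees at all.

Three structural conditions are classical: monotonicity (Lasry & Lions, 2007), existence of a potential (Sandholm, 2001), and supermodularity (Topkis, 1979). In a synchronous game with a fixed number of actions and no other state, none is needed for computation, because each step is a fixed-point problem of constant dimension. Without synchrony, an action stays in force until the agent's next turn, and overlapping commitments link the steps together.

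We show that this linkage can simulate arbitrary two-action polymatrix games unless one of the three conditions holds. All results concern the model of Section 2, with the coupling fixed and the protocol and base rewards free. Our contributions are as follows.

1. **A calculus of schedules (Section 3).** We represent overlapping commitments as a circuit and identify three operations by which a schedule transforms the Jacobian of a coupling.
2. **Classification (Section 4.2).** A nondegenerate rational polynomial coupling is tractable if it is monotone, potential or supermodular. It is PPAD-complete otherwise (Theorem 4.2).
3. **Exact condition for uniqueness (Section 4.3).** For a nondegenerate coupling, monotonicity is necessary and sufficient for uniqueness of softmax equilibria in all games (Theorem 4.4).
4. **The role of timing (Sections 5 and 7).** Uniformly sampled batches never produce this hardness. We give a three-action family whose synchronous equilibrium trajectory is always unique, but which loses uniqueness and becomes PPAD-complete under staggered schedules past an explicit threshold.

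## 2 Preliminaries

### 2.1 Games and Decision Protocols

There are $d\ge2$ actions, with unit vectors $e_a$ and probability simplex $\Delta$. A *coupling* is a $C^2$ map $F:\Delta\to\mathbb R^d$.

**Definition 2.1 (Game).** A game with coupling $F$ consists of:

- a horizon $T$ and finitely many *cohorts* $c$, with masses $m_c>0$ summing to one;
- *base rewards* $g_{c,t}\in\mathbb R^d$;
- a publicly known *protocol* $\beta_{c,t}\in[0,1]$, with $\beta_{c,1}=1$.

At step $t$, each member of cohort $c$ is independently active with probability $\beta_{c,t}$. Active agents choose an action, and the others keep theirs. An agent holding action $a$ then earns $g_{c,t}(a)+F_a(\mu_t)$, where $\mu_t$ is the distribution of held actions.

A protocol is *prescribed* if every $\beta_{c,t}$ is $0$ or $1$. This is the mean-field form of Definition 2.1 of Yang (2026). A prescribed protocol is *sequential* if at most one cohort is active at each step after the first.

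A protocol is *uniform* if $\beta_{c,t}$ does not depend on $c$. Taking $\beta_{c,t}$ to be the batch fraction gives the TMF dynamic of that paper for our transitions. The *synchronous* protocol is $\beta\equiv1$.

### 2.2 Equilibrium

A *decision* is a pair $s=(c,t_0)$ with $\beta_{c,t_0}>0$. Its mass is $m_s=m_c\beta_{c,t_0}$. It is still in force at step $t\ge t_0$ with probability $h_s(t)=\prod_{t_0<j\le t}(1-\beta_{c,j})$. Set $h_s(t)=0$ for $t<t_0$, and let $|s|=\sum_t h_s(t)$. Then $\sum_s m_sh_s(t)=1$ for every $t$.

A *policy* assigns a distribution $\pi_s\in\Delta$ to each decision. The population trajectory is deterministic, so policies that read $\mu_t$ reduce to this form along their trajectory. The trajectory and the action values are

$$\mu_t=\sum_s m_sh_s(t)\,\pi_s,\qquad Q_s=\sum_t h_s(t)\bigl(g_{c,t}+F(\mu_t)\bigr).$$

**Definition 2.2 (Equilibrium).** The *exploitability* of $\pi$ is the average gain per step from deviating optimally:

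$$\mathcal E(\pi)=\frac1T\sum_s m_s\Bigl(\max_aQ_s(a)-\langle\pi_s,Q_s\rangle\Bigr).$$

A policy is an *$\epsilon$-equilibrium* if $\mathcal E(\pi)\le\epsilon$, and an *equilibrium* if $\mathcal E(\pi)=0$. An equilibrium is *strict* if every $Q_s$ has a unique maximizer. A *softmax equilibrium* at temperature $\tau>0$ satisfies $\pi_s(a)\propto\exp(Q_s(a)/\tau)$.

Equilibria exist by Kakutani's theorem, and softmax equilibria exist by Brouwer's.

For a fixed $F$, let $\mathrm{Eq}(F)$ be the problem of finding an $\epsilon$-equilibrium of a given game with rational data. Upper bounds on $1/\epsilon$ and $\|g\|_\infty$ are supplied in unary. "Polynomial time" therefore allows polynomial dependence on both.

### 2.3 Three Classes of Couplings

Let $Z=\{u\in\mathbb R^d:\sum_au_a=0\}$. The *Jacobian* $J(\mu):Z\to Z$ is defined by $\langle w,J(\mu)u\rangle=\langle w,DF(\mu)u\rangle$ for $u,w\in Z$.

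A *channel* is a vector $e_b-e_a$ with $a\ne b$. Taking one channel for each unordered pair gives $\sum\xi\xi^\top=dI$ on $Z$. For an operator $X$ on $Z$, write $X[u]=\langle u,Xu\rangle$. We call $X$ *negative definite* if $X[u]<0$ for all $u\ne0$, without requiring symmetry.

**Definition 2.3.** The coupling $F$ is

- *monotone* if $J(\mu)[u]\le0$ for all $\mu$ and $u$;
- *potential* if $J(\mu)$ is symmetric for all $\mu$;
- *supermodular* if the actions can be ordered so that $\langle e_b-e_a,J(\mu)(e_{b'}-e_{a'})\rangle\ge0$ for all $\mu$, $a<b$ and $a'<b'$.

## 3 The Wire-System Framework

### 3.1 Wire Systems

Consider a small cohort that commits to one of two actions over an interval. It shifts the population along one channel during that interval, and it responds to the reward difference accumulated there. The following object is the linearization of a collection of such cohorts.

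**Definition 3.1 (Wire system).** A wire system has a sequence of *slots* and a set of *wires*. Slot $k$ has an operator $X_k$ on $Z$ and a length $\ell_k>0$. Wire $i$ has an interval $I_i$ of slots, a channel $\xi_i$, a capacity $\kappa_i>0$ and a bias $\theta_i$. For *currents* $x_i\in[-\kappa_i,\kappa_i]$, the *loads* and *gains* are

$$u_k(x)=\sum_{i:\,k\in I_i}x_i\xi_i,\qquad G_i(x)=\theta_i+\sum_{k\in I_i}\ell_k\langle\xi_i,X_ku_k(x)\rangle .$$

The *gap* is

$$\operatorname{gap}(x)=\max_{|x_i'|\le\kappa_i}\langle x'-x,G(x)\rangle=\sum_i\bigl(\kappa_i|G_i(x)|-x_iG_i(x)\bigr).$$

Let $\mathcal S$ be a finite set of rational operators. In the problem $\mathrm{Wire}(\mathcal S)$, we are given a system with operators in $\mathcal S$ and integer data in unary, and we must find $x$ with gap at most $1$.

Multiplying lengths, capacities and currents by $D$, and biases by $D^2$, multiplies the gap by $D^3$. We may therefore use inverse-polynomial tolerances and rational data with a polynomially bounded common denominator.

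### 3.2 Operations Performed by a Schedule

A group of slots with its own short wires acts on longer wires like a single slot with a new operator. Appendix B implements three such operations.

**Sum.** From $X,Y$ and $\alpha,\alpha'>0$, form $\alpha X+\alpha'Y$.

**Shunt.** From $X$, a channel $\xi$ and $\sigma>0$ with $\sigma X[\xi]<1$, form

$$X+\frac{\sigma}{1-\sigma X[\xi]}\,X\xi\xi^\top X. \tag{1}$$

**Bridge.** An operator with $X[\xi]<0$ decomposes as

$$X=S-\rho\,pq^\top,\qquad \rho=-X[\xi],\quad p=\frac{X\xi}{X[\xi]},\quad q=\frac{X^\top\xi}{X[\xi]}. \tag{2}$$

Here $S\xi=S^\top\xi=0$ and $\langle p,\xi\rangle=\langle q,\xi\rangle=1$. From three such operators with the same channel $\xi$, form

$$S_1+S_2+S_3-\frac{(p_1-p_2+p_3)(q_1-q_2+q_3)^\top}{1/\rho_1+1/\rho_2+1/\rho_3}. \tag{3}$$

**Definition 3.2 (Generated operators).** Let $\mathcal K_0$ be the smallest set that contains the Jacobians at rational interior points of $\Delta$ and is closed under these operations with rational $\alpha,\alpha',\sigma$. Let $\mathcal K$ be its closure.

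## 4 Guarantees and Their Limits

### 4.1 Assumption

**Assumption 4.1 (Nondegeneracy).** The Jacobian $J(\mu)$ is invertible for some $\mu$.

By continuity, this point can be taken in the interior of $\Delta$. Among polynomial couplings of any fixed positive degree, the assumption fails only on a proper algebraic subset.

### 4.2 Classification of Couplings

**Theorem 4.2 (Classification).** *Let $F$ be a polynomial coupling with rational coefficients that satisfies Assumption 4.1.*

1. *If $F$ is monotone, potential or supermodular, then $\mathrm{Eq}(F)$ is solvable in polynomial time.*
2. *Otherwise $\mathrm{Eq}(F)$ is PPAD-complete. It remains so for sequential protocols with the same base rewards for all cohorts.*

The hard instances have a fixed action set and a fixed coupling. Their only dynamics is that idle agents keep their actions. The central step of the proof is the following algebraic fact.

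**Proposition 4.3.** *Under Assumption 4.1, if $F$ is neither potential nor supermodular, then $\mathcal K_0$ contains a negative definite operator.*

Thus a schedule can produce congestion even from a coupling that rewards conformity in every direction. Strong congestion imposes linear constraints on the wires, and these constraints let us copy a choice to distant times. A failure of monotonicity then supplies positive feedback. A failure of symmetry supplies one-way influence. Appendices C–E give the proofs.

### 4.3 Uniqueness

**Theorem 4.4 (Uniqueness).** *For a $C^2$ coupling $F$ that satisfies Assumption 4.1, the following are equivalent:*

1. *$F$ is monotone.*
2. *Every game has exactly one softmax equilibrium at every temperature.*
3. *No game has two strict equilibria.*

*If these fail, some game with a sequential protocol and common base rewards has two strict equilibria with different trajectories.*

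The proof is in Appendix F. The multiplicity persists with finitely many agents. Rounding the cohort sizes and letting one of $N$ agents deviate changes each $\mu_t$ by $O(1/N)$, so both policies give exact Nash equilibria for large $N$.

**Remark 4.5 (Nondegeneracy cannot be dropped from Theorem 4.4).** Let $F_a(\mu)=-p_a\langle q,\mu\rangle$ with $p=(0,1,2)$ and $q=(0,1,3)$. The direction $(-3,5,-2)$ violates monotonicity.

Suppose a game had two strict equilibria, and put $y_t=\langle q,\mu_t'-\mu_t\rangle$. A decision that switches from $a$ to $b$ satisfies $(p_b-p_a)\sum_th_s(t)y_t<0$. The same holds with $q$ in place of $p$, since both vectors are increasing. Summing with weights $m_s$ gives $\sum_ty_t^2<0$, which is impossible.

## 5 Algorithms for the Tractable Cases

The positive results adapt standard methods and do not need Assumption 4.1. Let $L>0$ be a Lipschitz constant of $F$, and let $\bar Q_s=Q_s/|s|$. Define the projected policy-gradient step

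$$\hat\pi_s=\operatorname{Proj}_\Delta\bigl(\pi_s+\bar Q_s(\pi)/(2L)\bigr). \tag{4}$$

**Theorem 5.1 (Tractable cases).** *Fix a polynomial coupling $F$ with rational coefficients.*

1. *If $F$ is monotone, the extragradient version of (4) finds an $\epsilon$-equilibrium in $O(\epsilon^{-2})$ iterations.*
2. *If $F$ is potential, iterating (4) finds one in $O((1+\|g\|_\infty)\epsilon^{-2})$ iterations.*
3. *If $F$ is supermodular, best-response iteration from the lowest action finds an exact pure equilibrium in polynomial time.*
4. *For every $F$, the problem $\mathrm{Eq}(F)$ restricted to uniform protocols is solvable in polynomial time.*

The constants in parts 1 and 2 do not depend on the protocol, the horizon or the number of cohorts. Part 4 includes synchronous play, so base rewards alone cannot cause the hardness in Theorem 4.2. The proof is in Appendix G.

## 6 Related Work

**Asynchronous decisions.** Our question comes from Yang (2026). We use none of that paper's theorems. Our model differs in having a finite undiscounted horizon and in paying agents while they hold an action. Timing is known to select equilibria in coordination games (Lagunoff & Matsui, 1997; Calcagno et al., 2014). Our uniform protocols are a discrete form of perfect foresight dynamics (Matsui & Matsuyama, 1995). That literature uses potential and supermodular structure as sufficient conditions (Hofbauer & Sorger, 1999; Oyama et al., 2008).

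**Tractable mean-field games.** Monotonicity supports fictitious play (Perrin et al., 2020) and recent proximal methods (Aydın et al., 2026; Bayraktar et al., 2026). Dianetti et al. (2021) develop the lattice approach. Theorem 4.2 shows that, in our model, there is no further tractable nondegenerate polynomial coupling beyond the three classical classes, unless PPAD is solvable in polynomial time.

**Hardness of mean-field games.** The closest result is due to Yardim et al. (2024). They prove PPAD-completeness with horizon two and population-independent transitions. Their instances are encoded in the reward coupling, on growing state or action sets. We fix the coupling and the actions, let the horizon and the number of cohorts grow, and determine the complexity of each nondegenerate polynomial coupling.

**Techniques.** Classifying a fixed interaction by closing it under gadgets follows Schaefer (1978) and Cubitt & Montanaro (2016). Shunts and bridges come from circuit theory. The algebraic closure in Appendix C resembles that of Grabovsky et al. (2000) for composites. Encoding linear systems by flows with equality constraints goes back to Itai (1978). Theorem 4.4 is related in spirit to converse passivity theorems (Khong & van der Schaft, 2018) and to Kraaijevanger's (1991) characterization of diagonal stability. Those results quantify over general passive systems or positive semidefinite matrices, whereas we have only intervals of time.

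## 7 Example: Resource Selection with a Spillover

Consider three congested resources, where use of the first benefits users of the third:

$$F(\mu)=\bigl(-\mu(1),\ -\mu(2),\ -\mu(3)+\lambda\mu(1)\bigr),\qquad\lambda\ge0\text{ rational}.$$

**Synchronous play.** The equilibrium trajectory is unique for every $\lambda$ and all base rewards. To see this, suppose two equilibria differ by $u\ne0$ at some step, labelled so that $u_1\ge0$. The rewards differ by $v=-u+\lambda u_1e_3\ge-u$.

An agent can switch from $a$ to $b$ only if $v_b\ge v_a$, so the set $\{a:v_a<0\}$ gains no mass. But each of its members has $u_a>0$. The set is also nonempty: it contains action $1$ if $u_1>0$, and $v=-u$ if $u_1=0$. This is a contradiction.

**Arbitrary protocols.** In the basis $e_1-e_2,\ e_3-e_2$, the bilinear form of $-J$ has matrix

$$\begin{pmatrix}2&1\\1-\lambda&2\end{pmatrix}.$$

So $F$ is always nondegenerate and never supermodular. It is potential only for $\lambda=0$, and it is monotone exactly for $\lambda\le6$.

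For $\lambda\le6$, softmax equilibria are therefore unique and $\mathrm{Eq}(F)$ is tractable. For every $\lambda>6$, some sequential game has two strict equilibria and $\mathrm{Eq}(F)$ is PPAD-complete.

## 8 Conclusion

We determined which nondegenerate couplings admit guarantees for all protocols and base rewards when idle agents keep their actions. Uniqueness of softmax equilibria holds exactly for monotone couplings. Among rational polynomial couplings, the monotone, potential and supermodular ones are tractable, and all others are PPAD-complete.

**Relation to existing practice.** Uniformly sampled batches are a convenient model of asynchrony, but guarantees for them need not extend to staggered schedules. Under uniform sampling, a state of dimension at most $2d$ links past and future. A prescribed schedule can carry arbitrarily many separate commitments across a step.

**Future directions.** We have not classified degenerate couplings or treated constant accuracy. Our negative results use time-dependent base rewards, and the stationary case may have a different answer. Our algorithms do not cover population-dependent transitions.

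## References

- Aydın, U., Başar, T., Saldi, N. Monotone inclusion approach to weakly monotone discrete-time finite-horizon mean-field games. arXiv:2608.15079, 2026.
- Bayraktar, E., Ekren, I., Vy, L., Zhang, Z. Primal–dual Kullback–Leibler mirror-prox for dynamic mean field games. arXiv:2611.21837, 2026.
- Calcagno, R., Kamada, Y., Lovo, S., Sugaya, T. Asynchronicity and coordination in common and opposing interest games. *Theoretical Economics*, 2014.
- Cubitt, T., Montanaro, A. Complexity classification of local Hamiltonian problems. *SIAM J. Comput.*, 2016.
- Dianetti, J., Ferrari, G., Fischer, M., Nendel, M. Submodular mean field games: existence and approximation of solutions. *Ann. Appl. Probab.*, 2021.
- Etessami, K., Yannakakis, M. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.*, 2010.
- Grabovsky, Y., Milton, G., Sage, D. Exact relations for effective tensors of composites. *Comm. Pure Appl. Math.*, 2000.
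- Hofbauer, J., Sorger, G. Perfect foresight and equilibrium selection in symmetric potential games. *J. Econ. Theory*, 1999.
- Itai, A. Two-commodity flow. *J. ACM*, 1978.
- Khong, S. Z., van der Schaft, A. On the converse of the passivity and small-gain theorems for input–output maps. *Automatica*, 2018.
- Korpelevich, G. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 1976.
- Kraaijevanger, J. A characterization of Lyapunov diagonal stability using Hadamard products. *Linear Algebra Appl.*, 1991.
- Lagunoff, R., Matsui, A. Asynchronous choice in repeated coordination games. *Econometrica*, 1997.
- Lasry, J.-M., Lions, P.-L. Mean field games. *Japan. J. Math.*, 2007.
- Matsui, A., Matsuyama, K. An approach to equilibrium selection. *J. Econ. Theory*, 1995.
- Oyama, D., Takahashi, S., Hofbauer, J. Monotone methods for equilibrium selection under perfect foresight dynamics. *Theoretical Economics*, 2008.
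- Perrin, S., et al. Fictitious play for mean field games: continuous time analysis and applications. *NeurIPS*, 2020.
- Rubinstein, A. Inapproximability of Nash equilibrium. *SIAM J. Comput.*, 2018. arXiv:1405.3322.
- Sandholm, W. Potential games with continuous player sets. *J. Econ. Theory*, 2001.
- Schaefer, T. The complexity of satisfiability problems. *STOC*, 1978.
- Topkis, D. Equilibrium points in nonzero-sum $n$-person submodular games. *SIAM J. Control Optim.*, 1979.
- Yang, S. Mean-field reinforcement learning without synchrony. arXiv:2602.18026, 2026.
- Yang, Y., et al. Mean field multi-agent reinforcement learning. *ICML*, 2018.
- Yardim, B., Goldman, A., He, N. When is mean-field reinforcement learning tractable and relevant? *AAMAS*, 2024. arXiv:2402.05757.

## Appendix A. From Wire Systems to Games

Throughout the appendices, constants in $O(\cdot)$ depend only on $F$ and on the fixed operators in use. For a wire system, put $T=\sum_k\ell_k$ and $U=\sum_i\kappa_i$.

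**Lemma A.1 (Realization).** *Let $\mathcal S$ be a finite set of Jacobians at interior points.*

1. *If $F$ is a rational polynomial and the points are rational, then $\mathrm{Wire}(\mathcal S)$ reduces in polynomial time to $\mathrm{Eq}(F)$ with prescribed protocols.*
2. *Consider a system over $\mathcal S$ with integer lengths and zero biases. Suppose some real vector $x\ne0$ has $x_iG_i(x)>0$ whenever $x_i\ne0$. Then some game with a prescribed protocol has two strict equilibria with different trajectories.*

*Proof.* **Step 1: The game.** Write $X_k=J(\bar\mu_k)$ and $\xi_i=e_{b_i}-e_{a_i}$. Slot $k$ becomes $\ell_k$ steps. Let $H=4\|F\|_\infty+2$, or a rational upper bound on it, and let $\delta>0$ be small. To *pin* a one-step decision to action $a$, give it base reward $He_a$.

Wire $i$ becomes a cohort of mass $2\delta\kappa_i$. It makes a single decision for the whole of $I_i$. At every other step it is active and pinned to action $1$. During slot $k\in I_i$, its base reward is

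$$-F(\bar\mu_k)+H(e_{a_i}+e_{b_i}),$$

with an additional $\delta\theta_ie_{b_i}$ at the first step of $I_i$. If $\delta|\theta_i|\le1$, both $a_i$ and $b_i$ beat every other action by at least $1$.

During slot $k$, we want the remaining population to have the mass vector

$$\bar\mu_k-\delta\sum_{i:\,k\in I_i}\kappa_i(e_{a_i}+e_{b_i})-2\delta\sum_{i:\,k\notin I_i}\kappa_ie_1 .$$

This vector is positive when $\delta U$ is below a constant. Cut $[0,1-2\delta U]$ at the partial sums of the coordinates of all these vectors. Make each piece a cohort that is always active, and pin its decisions so as to realize the vectors. This uses at most $d$ cohorts per slot.

**Step 2: Linearization.** Call a policy *clean* if it obeys all pins and each wire decision uses only $a_i$ and $b_i$. Parametrize it by $\pi_i(b_i)=\frac12+\frac{x_i}{2\kappa_i}$. Then $\mu_t=\bar\mu_k+\delta u_k(x)$ during slot $k$. Taylor's theorem gives

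$$D_i:=Q_i(b_i)-Q_i(a_i)=\delta G_i(x)+O(T\delta^2U^2). \tag{5}$$

Consequently,

$$T\mathcal E(\pi)=\delta\sum_i\bigl(\kappa_i|D_i|-x_iD_i\bigr)=\delta^2\operatorname{gap}(x)+O(T\delta^3U^3).$$

**Step 3: Part 1.** An $\epsilon$-equilibrium puts mass at most $T\epsilon$ on forbidden actions, summed over all decisions. Move this mass to allowed actions. This lowers regret against the old values and changes each $\mu_t$ by $O(T\epsilon)$. The resulting clean policy has exploitability $O(T\epsilon)$, so

$$\operatorname{gap}(x)=O\bigl(T^2\epsilon/\delta^2+T\delta U^3\bigr).$$

Suitable inverse-polynomial choices of $\delta$ and then $\epsilon$ make this at most $1$.

**Step 4: Part 2.** Delete the wires with $x_i=0$ and set $\kappa_i=|x_i|$. By (5), the clean policies for $x$ and $-x$ are strict equilibria when $\delta$ is small. Since $G(x)\ne0$, some load is nonzero, and the trajectories differ. ∎

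**Lemma A.2 (Sequential play with common rewards).** *For prescribed protocols, $\mathrm{Eq}(F)$ reduces in polynomial time to the case of sequential protocols and common base rewards. The construction can also be chosen to preserve any two strict equilibria with different trajectories.*

*Proof.* Number the cohorts $1,\dots,C$. Replace step $t$ by a block of $M\ge C$ main steps followed by $C$ extra steps. The new horizon is $T'=T(M+C)$. Cohort $c$ is active at the first step. It is also active at the $c$-th extra step of block $t$ whenever one of its original commitments ends at $t$.

Give everyone the base reward $\Theta(j+1)-\Theta(j)$ at new step $j$, where:

- $\Theta=0$ at main steps;
- $\Theta=M\sum_{t'\le t}g_{c,t'}$ at the $c$-th extra step of block $t$;
- $\Theta(T'+1)=H'e_1$.

The last decision of each cohort covers no main step, and a polynomially large $H'$ makes action $1$ strictly dominant there. Every other decision corresponds to an original decision $s$. Its base rewards telescope to $M$ times the original total. It covers the corresponding main steps and at most $C|s|$ extra steps.

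On main steps, corresponding policies give the same distributions in both games. Hence $Q_s'=MQ_s+O(C|s|)$, and so $\mathcal E\le2\mathcal E'+O(C/M)$. Both claims follow by taking $M$ large. For the reduction, $M=O(C/\epsilon)$ suffices. ∎

## Appendix B. Implementing the Operations

**Lemma B.1.** *If $X'$ is obtained from members of $\mathcal S$ by one operation with rational parameters, then $\mathrm{Wire}(\mathcal S\cup\{X'\})$ reduces in polynomial time to $\mathrm{Wire}(\mathcal S)$.*

*Proof.* Replace each slot with operator $X'$ and length $\ell\ge1$ by a group of slots. Old wires that covered the slot now cover the whole group. They contribute a load $u$ with $|u|=O(U)$. New wires stay inside their group. Solve the new system to gap $\delta^2$.

We show that the length-weighted sum of $X_ku_k$ over the group is $\ell(X'u+O(\delta))$. The old currents then have gap at most $\delta^2+O(TU\delta)$ in the old system, where $T$ and $U$ refer to that system. An inverse-polynomial $\delta$ therefore suffices.

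**Sum.** Use two slots with operators $X,Y$ and lengths $\alpha\ell,\alpha'\ell$.

**Shunt.** Use one slot with operator $X$ and length $\ell$. Add wires $j=-n,\dots,n$ with channel $\xi$, capacity $\delta/2$ and bias $-\ell j\delta/\sigma$. Let $y$ be their total current, and put $v=\langle\xi,X(u+y\xi)\rangle$. Wire $j$ has gain $(\ell/\sigma)(\sigma v-j\delta)$.

All but at most two of these wires have $|\sigma v-j\delta|\ge\delta$. By the gap bound, the total distance of those wires from their preferred endpoints is at most $\sigma\delta$. Summing over $j$ gives

$$y=\operatorname{clip}(\sigma v)+O(\delta),$$

where clip is the projection onto $[-n\delta,n\delta]$.

Put $y^*=\sigma\langle\xi,Xu\rangle/(1-\sigma X[\xi])$. Choose $n=O(U/\delta)$ so that $n\delta\ge|y^*|$ for every possible $u$. The function

$$y\mapsto y-\operatorname{clip}\bigl(\sigma\langle\xi,Xu\rangle+\sigma X[\xi]\,y\bigr)$$

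vanishes at $y^*$ and has slope at least $\min(1,1-\sigma X[\xi])>0$. Thus $y=y^*+O(\delta)$. Finally, $X(u+y^*\xi)=X'u$ by (1).

**Bridge.** Use three slots with operators $X_1,X_2,X_3$, each of length $\ell$. Add two wires with channel $\xi$ and zero bias. The first covers slots $1,2$ and has current $y_1$. The second covers slots $2,3$ and has current $y_2$. The loads are

$$u_1=u+y_1\xi,\qquad u_2=u+(y_1+y_2)\xi,\qquad u_3=u+y_2\xi .$$

With $v_k=\rho_k\langle q_k,u_k\rangle$, we have $X_ku_k=S_ku-v_kp_k$. The new wires have gains $-\ell(v_1+v_2)$ and $-\ell(v_2+v_3)$. These are affine in $y$, with negative definite linear part

$$-\ell\begin{pmatrix}\rho_1+\rho_2&\rho_2\\ \rho_2&\rho_2+\rho_3\end{pmatrix}.$$

They therefore vanish at a unique $y^*=O(U)$. Choose capacities $O(U)$ that always admit $y^*$. Testing the gap against $y^*$ gives $|y-y^*|^2=O(\delta^2)$.

At $y^*$ we have $v_1=-v_2=v_3$. The new currents cancel in $v_1/\rho_1-v_2/\rho_2+v_3/\rho_3$, so

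$$v_1\sum_k\frac1{\rho_k}=\langle q_1-q_2+q_3,u\rangle .$$

Substituting gives $\sum_kX_ku_k=X'u$ at $y^*$, with $X'$ as in (3). ∎

## Appendix C. Proof of Proposition 4.3

Negative definiteness is an open condition, so it suffices to find such an operator in $\mathcal K$. The set $\mathcal K$ is a closed convex cone that contains every $J(\mu)$. It is closed under shunts and bridges, since these are continuous maps with open domains. Two limits of (1) will be used, for $X\in\mathcal K$ and a channel $\xi$.

- **(K1)** If $X[\xi]>0$, then $X\xi\xi^\top X\in\mathcal K$. Let $\sigma\uparrow1/X[\xi]$ and rescale.
- **(K2)** If $X[\xi]<0$, then the operator $S$ in (2) lies in $\mathcal K$. Let $\sigma\to\infty$.

**Step 1: $\mathcal K$ has nonempty interior.** Let $\mathcal L$ be the linear span of $\mathcal K$. A small shunt shows that $X\xi\xi^\top X\in\mathcal L$ for all $X\in\mathcal K$. This is a polynomial condition on $X$, and $\mathcal K$ has nonempty interior in $\mathcal L$. It therefore holds for all $X\in\mathcal L$.

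The $\binom d2$ operators $\xi\xi^\top$ are linearly independent, so they span the symmetric operators on $Z$. By linearity and polarization,

$$X\Sigma X\in\mathcal L,\qquad X\Sigma Y+Y\Sigma X\in\mathcal L\qquad(X,Y\in\mathcal L,\ \Sigma=\Sigma^\top). \tag{6}$$

By hypothesis, $\mathcal L$ contains an invertible operator and a nonsymmetric operator. It also contains one that is not skew-symmetric: if the invertible operator is skew-symmetric, take its square. A generic $X\in\mathcal L$ has all three properties. Then $X^\top$ is not a multiple of $X$, so $p=Xx$ and $q=X^\top x$ are linearly independent for generic $x\in Z$.

Take $y$ not parallel to $x$, and put $p'=Xy$ and $q'=X^\top y$. By (6), both $pq^\top$ and $p'q'^\top$ lie in $\mathcal L$. Neither $q$ nor $p'$ is parallel to $p$. Hence some $w\in Z$ is orthogonal to $p$ but to neither $q$ nor $p'$.

Apply the second part of (6) to $pq^\top$ and $p'q'^\top$ with $\Sigma=ww^\top$. The result is a nonzero multiple of $pq'^\top=Xxy^\top X$. Such operators, for a dense set of pairs $(x,y)$, span all operators on $Z$. So $\mathcal L$ is the whole space.

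**Step 2: Some channel is negative.** Suppose that $X[\xi]\ge0$ for every $X\in\mathcal K$ and every channel $\xi$. For interior $X$ the inequality is strict, so (K1) applies. Evaluating $X\xi\xi^\top X$ on a channel $\zeta$ gives

$$\langle\zeta,X\xi\rangle\,\langle\xi,X\zeta\rangle\ge0 .$$

If $\zeta\ne\pm\xi$, the two factors are linearly independent functionals of $X$. Neither can vanish in the interior of $\mathcal K$, because a perturbation would make the product negative. Thus, for every pair of channels, the two factors have the same nonzero sign, and this sign is constant on the interior.

Fix an interior $X$ and a channel $\xi$. The coordinates of $X\xi$ are distinct, and we order the actions by them. For increasing channels $\zeta,\zeta'$, the operator $Y=X\xi\xi^\top X\in\mathcal K$ satisfies

$$\langle\zeta,Y\zeta'\rangle=\langle\zeta,X\xi\rangle\langle\xi,X\zeta'\rangle>0 .$$

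Since $\mathcal K$ is the closure of its interior, the constant sign for $(\zeta,\zeta')$ is positive. Hence $\langle\zeta,J(\mu)\zeta'\rangle\ge0$ for all $\mu$. This makes $F$ supermodular, contrary to hypothesis.

We may therefore fix a channel $\xi$ and an invertible $X$ in the interior of $\mathcal K$ with $X[\xi]<0$.

**Step 3: Bridges extrapolate.** Let

$$\mathcal H=\{(p,q)\in Z^2:\langle p,\xi\rangle=\langle q,\xi\rangle=1\}.$$

Suppose a subset of $\mathcal H$ has nonempty interior and is closed under $(w_1,w_2,w_3)\mapsto w_1-w_2+w_3$. It is then invariant under all small translations, so it equals $\mathcal H$.

Apply this to the set of pairs $(p,q)$ that arise in (2) from members of $\mathcal K$. It has nonempty interior, because we can perturb $p$ and $q$ in the decomposition of $X$. It is closed under alternating sums by (3). Hence every pair in $\mathcal H$ arises.

**Step 4: A negative definite operator.** Let $\mathcal K_\xi=\{S\in\mathcal K:S\xi=S^\top\xi=0\}$. This cone is closed under shunts. There are two cases.

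*Case A: $S[\zeta]>0$ for some $S\in\mathcal K_\xi$ and some channel $\zeta$.* Then $\zeta\ne\pm\xi$. By Step 3, choose $X'\in\mathcal K$ whose pair has $\langle p,\zeta\rangle\langle q,\zeta\rangle<0$. For large $r$, the operator $Y=X'+rS$ satisfies

$$Y[\zeta]>0,\qquad\langle\xi,Y\zeta\rangle\langle\zeta,Y\xi\rangle<0 .$$

These inequalities hold on a nonempty open subset of $\mathcal K$. For each $Y$ in that subset, (K1) gives $(Y\zeta)(Y^\top\zeta)^\top\in\mathcal K$. This operator is a positive multiple of $-pq^\top$, where $(p,q)\in\mathcal H$ is obtained by rescaling $Y\zeta$ and $Y^\top\zeta$.

The linear map $Y\mapsto(Y\zeta,Y^\top\zeta)$ is onto the pairs $(v,w)$ with $\langle v,\zeta\rangle=\langle w,\zeta\rangle$. This common value is nonzero here, so the directions of $v$ and $w$ can be perturbed independently. Therefore the set

$$\{(p,q)\in\mathcal H:-pq^\top\in\mathcal K\}$$

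has nonempty interior. It is closed under alternating sums, by (3) with $S_k=0$. So it equals $\mathcal H$.

Choose a basis $(p_j)$ of $Z$ with $\langle p_j,\xi\rangle=1$. Then $-\sum_jp_jp_j^\top\in\mathcal K$ is negative definite.

*Case B: $S[\zeta]\le0$ for all $S\in\mathcal K_\xi$ and all channels $\zeta$.* Every shunt is now admissible on $\mathcal K_\xi$. Let $S$ be obtained from $X$ by (K2). It differs from $X$ by rank one, so it is invertible on $V=Z\cap\xi^\perp$.

By the Sherman–Morrison formula, a shunt along $\zeta$ replaces the inverse of $S$ on $V$ by $S^{-1}-\sigma\bar\zeta\bar\zeta^\top$, where $\bar\zeta$ is the projection of $\zeta$ onto $V$. Shunt once along each unordered pair of actions, with the same $\sigma$. This produces $S'\in\mathcal K_\xi$ equal to $(S^{-1}-\sigma dI)^{-1}$ on $V$. For large $\sigma$, it is negative definite on $V$.

For $w\in V$, $\alpha\in\mathbb R$ and some constant $c>0$, we have

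$$(X+rS')[\alpha\xi+w]\le\alpha^2X[\xi]+O\bigl(|\alpha||w|+|w|^2\bigr)-rc|w|^2 .$$

Since $X[\xi]<0$, the operator $X+rS'\in\mathcal K$ is negative definite for large $r$. ∎

## Appendix D. Copying a Choice through Time

**Lemma D.1 (Wiring).** *Let $d\ge3$, and let $w_{ij}\in Z$ be integer vectors given in unary, for $i\le n$ and $j\le r$. In polynomial time one can lay out slots, intervals and channels with the following properties. There are $r$ "work" slots, and the other slots are "stops". There are $n$ "free" wires, with currents $z$. Write $Ax$ for the list of loads at the stops. Then:*

1. *The linear map $x\mapsto(z,Ax)$ is bijective, and its inverse has polynomially bounded entries.*
2. *If $Ax=0$, the load at work slot $j$ is $\sum_iz_iw_{ij}$.*

*Proof.* Build the slots from left to right. At every stop, start $d-1$ wires whose channels form a spanning tree of the actions, and hence a basis of $Z$. A wire runs to the last slot unless we end it. A *token for $i$* is a designated running wire whose current equals $z_i$ whenever $Ax=0$. We use three moves, each of which finishes with a stop.

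*Source.* Add a stop, and also start free wire $i$ there. This wire is a token for $i$.

*Split.* Take a token with channel $e_b-e_a$ and an action $c\notin\{a,b\}$. End the token, and add a stop whose tree contains $e_c-e_a$ and $e_b-e_c$. If $Ax=0$, the new wires must together carry $z_i(e_b-e_a)$. The two named wires are therefore tokens.

A split lets us replace either endpoint of a channel by a third action. Any channel is reachable in one, two or three splits, the longest case being

$$(a,b)\to(a,c)\to(b,c)\to(b,a).$$

Each split also leaves a spare token. We can thus produce tokens with any list of channels, using at most three splits per token.

*Work.* For each $i$, write $-w_{ij}$ as a sum of $\|w_{ij}\|_1/2$ channels and produce the corresponding tokens. End all of them, and add a work slot followed by a stop. If $Ax=0$, the work slot has load $\sum_iz_iw_{ij}$. This proves part 2.

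For part 1, prescribe $z$ and the loads at all stops. The tree wires that start at a stop must carry the change in load since the previous stop, plus the tokens ended in between, minus any new free wire. This determines their currents uniquely, one stop after another.

Suppose the prescribed data are bounded by $1$ and there are $K$ slots. A split changes a token's current by $O(1)$, so tokens carry $O(K)$. There are $O(K)$ tokens, and only tokens are ever ended. Hence every wire carries $O(K^2)$. ∎

## Appendix E. Proof of Theorem 4.2

Part 1 follows from Theorem 5.1. For part 2, suppose $F$ lies in none of the three classes. Then $d\ge3$, since every coupling with two actions is potential.

The set $\mathcal K_0$ contains three rational operators:

- a negative definite $X^-$, by Proposition 4.3;
- a Jacobian $X^+$ with $X^+[p]>0$ for some integer vector $p\in Z$;
- a nonsymmetric Jacobian $X^\circ$.

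They arise from finitely many Jacobians by a number of operations that depends only on $F$. By Lemmas B.1, A.1 and A.2, it suffices to prove that $\mathrm{Wire}(\{X^-,X^+,X^\circ\})$ is PPAD-hard.

**Step 1: The source problem.** Rubinstein (2018, Theorem 1) proves the following for some constant $\epsilon_0>0$. Finding an $\epsilon_0$-approximate Nash equilibrium of a degree-three polymatrix game with two actions per player and normalized payoffs is PPAD-complete.

Parametrize the mixed strategies of the $n$ players by $z\in[-1,1]^n$. Half of player $i$'s payoff difference is an affine function $(\theta+Wz)_i$. The sum of the players' regrets is

$$\max_{z'\in[-1,1]^n}\langle z'-z,\theta+Wz\rangle. \tag{7}$$

Scale the data by a sufficiently large multiple of $n^2/\epsilon_0$ and round. It follows that making (7) at most $1$ is PPAD-hard for integer $\theta,W$ with polynomially bounded entries.

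**Step 2: Representing $W$.** We choose work slots so that

$$\sum_j\ell_j\langle w_{ij},X_jw_{i'j}\rangle=W_{ii'}\quad\text{for all }i,i'. \tag{8}$$

Fix integer vectors $v,v'\in Z$ with $\langle v,X^\circ v'\rangle\ne\langle v',X^\circ v\rangle$. For each $i<i'$ with $W_{ii'}\ne W_{i'i}$, use a slot $j$ with operator $X^\circ$. Set $w_{ij}=v$ and $w_{i'j}=\pm v'$, with all other vectors zero. A suitable sign and length give the required value of $W_{ii'}-W_{i'i}$.

The remaining matrix is symmetric. It is therefore a linear combination of the matrices $yy^\top$ with $y\in\{e_i,\ e_i+e_{i'}\}\subset\mathbb R^n$. A slot with $w_{ij}=y_ip$ contributes a positive multiple of $yy^\top$ if its operator is $X^+$, and a negative multiple if it is $X^-$. This achieves (8). The lengths are polynomially bounded and have a constant common denominator.

**Step 3: Enforcing the wiring.** Apply Lemma D.1, and give every stop the operator $X^-$ and length $R$. Free wire $i$ has capacity $1$ and bias $\theta_i$. Let $E(z)$ be the current vector with free part $z$ and $AE(z)=0$. Give the other wires zero bias and polynomial capacities that admit $E(z)$ for all $z\in[-1,1]^n$.

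Let $G^0$ be the gain with the contributions of the stops omitted. Suppose $x$ has gap at most $\frac12$ and free part $z$. For every $z'\in[-1,1]^n$,

$$\tfrac12\ \ge\ \langle E(z')-x,G^0(x)\rangle-R\sum_{k\text{ stop}}X^-[u_k(x)]\ \ge\ \langle E(z')-x,G^0(x)\rangle+cR\,|Ax|^2, \tag{9}$$

where $c>0$ is a constant.

The inner product in (9) is bounded in absolute value by a polynomial in $n$ that does not depend on $R$. Hence $|Ax|\le\operatorname{poly}(n)/\sqrt R$. By Lemma D.1, the same type of bound holds for $|x-E(z)|$.

Now drop the last term of (9) and replace $x$ by $E(z)$. Using (8), we get

$$\langle z'-z,\theta+Wz\rangle=\langle E(z')-E(z),G^0(E(z))\rangle\le\tfrac12+\operatorname{poly}(n)/\sqrt R .$$

A polynomially large $R$ makes (7) at most $1$. This proves hardness.

**Step 4: Membership.** Finding a point that is moved by at most a given amount by a polynomial-time computable Lipschitz self-map of a rational polytope is in PPAD (Etessami & Yannakakis, 2010). The map (4) is such a map. By (11) below, its approximate fixed points yield approximate equilibria. ∎

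## Appendix F. Proof of Theorem 4.4

For any two policies, the definitions give

$$\sum_sm_s\langle\pi_s-\pi_s',Q_s-Q_s'\rangle=\sum_t\langle\mu_t-\mu_t',F(\mu_t)-F(\mu_t')\rangle. \tag{10}$$

**Step 1: Statement 1 implies statement 2.** This is the Lasry–Lions argument. The right side of (10) is nonpositive. For two softmax equilibria, the left side equals

$$\tau\sum_sm_s\langle\pi_s-\pi_s',\log\pi_s-\log\pi_s'\rangle,$$

which is positive unless $\pi=\pi'$.

**Step 2: Statement 2 implies statement 3.** For small $\tau$, the softmax response maps a small closed convex neighborhood of any strict equilibrium into itself. By Brouwer's theorem, two strict equilibria would give two softmax equilibria.

**Step 3: Statement 3 implies statement 1.** Suppose $F$ is not monotone. We find a wire system over Jacobians, with zero biases, whose gain map $G(x)=Mx$ has a positive eigenvalue. An eigenvector then satisfies the hypothesis of Lemma A.1(2), and Lemma A.2 gives the final claim of the theorem.

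Suppose first that $J(\mu)v=\lambda v$ for some interior $\mu$, some $v\ne0$ and some $\lambda>0$. Use one slot of length $1$, with one wire for each unordered pair of actions. The currents $x_\xi=\langle\xi,v\rangle$ give load $dv$ and gains $d\lambda x$, as required. This case always occurs when $d=2$.

Otherwise $d\ge3$, and an invertible interior Jacobian $J^0$ has no eigenvalue in $[0,\infty)$. Hence $\det(-J^0)>0$. Choose an interior Jacobian $J^1$ and an integer vector $p\in Z$ with $J^1[p]>0$.

Apply Lemma D.1 with $n=r=1$ and $w_{11}=p$. Give the work slot the operator $J^1$ and length $1$. Give each stop the operator $J^0$ and integer length $R$. In the coordinates $(z,Ax)$, the bilinear form $-\langle x',Mx\rangle$ has matrix

$$\begin{pmatrix}-J^1[p]&O(1)\\O(1)&-R\operatorname{diag}(J^0,\dots,J^0)+O(1)\end{pmatrix}.$$

Its determinant is negative for large $R$. A change of coordinates acts on a bilinear form by congruence, so $\det(-M)<0$. The polynomial $\det(\lambda I-M)$ is negative at $0$ and positive for large $\lambda$. It therefore has a positive root. ∎

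## Appendix G. Proof of Theorem 5.1

Equip policies with the inner product $\sum_s\omega_s\langle\pi_s,\pi_s'\rangle$, where $\omega_s=m_s|s|/T$. The weights sum to one, so the policy space has diameter at most $\sqrt2$. In this inner product, $\mathcal E(\pi)=\max_{\pi'}\langle\pi'-\pi,\bar Q(\pi)\rangle$.

Two applications of Jensen's inequality give

$$\|\bar Q(\pi)-\bar Q(\pi')\|^2\le\frac1T\sum_t|F(\mu_t)-F(\mu_t')|^2\le L^2\|\pi-\pi'\|^2 .$$

The projection in (4) satisfies $\langle\pi'-\hat\pi,\bar Q(\pi)\rangle\le2L\langle\pi'-\hat\pi,\hat\pi-\pi\rangle$ for all $\pi'$. Combining the two bounds yields

$$\mathcal E(\hat\pi)\le3\sqrt2\,L\,\|\hat\pi-\pi\|. \tag{11}$$

**Part 1.** By (10), the operator $-\bar Q$ is monotone. Let $\pi^+=\operatorname{Proj}(\pi+\bar Q(\hat\pi)/(2L))$. For an $L$-Lipschitz monotone operator and any equilibrium $\pi^*$, the extragradient inequality (Korpelevich, 1976) states that

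$$\|\pi^+-\pi^*\|^2\le\|\pi-\pi^*\|^2-\tfrac34\|\hat\pi-\pi\|^2 .$$

Among the first $k$ iterates, one therefore has $\|\hat\pi-\pi\|^2\le8/(3k)$. Apply (11).

**Part 2.** Symmetry of $J$ gives a function $\phi$ on $\Delta$ whose derivative in each direction $u\in Z$ is $\langle u,F\rangle$. On the policy space, $\bar Q$ is the gradient of $\frac1T\sum_t\phi(\mu_t)$ plus the linear term from base rewards. This function has range $O(1+\|g\|_\infty)$. Each step (4) increases it by at least $\frac32L\|\hat\pi-\pi\|^2$. Apply (11) again.

In both parts, rounding the iterates within the simplices to polynomially many bits adds exponentially small errors to the progress inequalities. The running time is therefore polynomial.

**Part 3.** Start every decision at the lowest action. Repeatedly replace each action by the lowest maximizer of $Q_s$. Raising actions moves each $\mu_t$ by a nonnegative combination of increasing channels. Since $h_s\ge0$, every difference $Q_s(b)-Q_s(a)$ with $b>a$ weakly increases.

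The lowest maximizers therefore never decrease. Each decision changes at most $d-1$ times, and the final policy is an equilibrium.

**Part 4.** Let $\beta_{c,t}=\beta_t$. Then $Q_{c,t}=\gamma_{c,t}+P_t$, where $\gamma_{c,t}$ is the known contribution of base rewards and

$$\mu_t=(1-\beta_t)\mu_{t-1}+\beta_t\sum_cm_c\pi_{c,t},\qquad P_t=F(\mu_t)+(1-\beta_{t+1})P_{t+1},$$

with $P_{T+1}=0$. Cover $\Delta\times[-T\|F\|_\infty,T\|F\|_\infty]^d$ by a grid of mesh $\delta$. It has $O((T/\delta)^{2d})$ points.

Call a sequence of grid points $(\tilde\mu_t,\tilde P_t)$ *admissible* if both recursions hold within $C_F\delta$ in every coordinate, for some $\pi_{c,t}$ supported on actions that are $2\delta$-optimal for $\gamma_{c,t}+\tilde P_t$. For a suitable constant $C_F$, rounding an exact equilibrium gives an admissible sequence.

Each condition involves at most two consecutive grid points and is a linear feasibility problem. Dynamic programming therefore finds an admissible sequence and its policy in polynomial time.

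For that policy, errors accumulate additively in the recursions. Thus $|\tilde\mu_t-\mu_t|=O(T\delta)$ and $|\tilde P_t-P_t|=O(T^2\delta)$, so the exploitability is $O(T^2\delta)$. Take $\delta$ to be a small multiple of $\epsilon/T^2$. ∎
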